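# Stable classification with a Bayes rule: the pooled argmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimated class probabilities can be turned into a set of labels by maximizing an expected utility. They can also be passed through the inflated argmax of Soloff, Barber and Willett, which guarantees that nearby estimates give overlapping sets. We ask whether one rule can have both properties. The inflated argmax maximizes no expected utility, and with many classes the utilities in common use need a lead of order $\sqrt\varepsilon$, rather than $\varepsilon$, before they can stably return a single label. We introduce a Bayes rule, the "pooled argmax", with the same assumption-free stability guarantee as the inflated argmax. The lead it requires is larger by a factor of at most $1+1/\sqrt2$, for any number of classes. This constant is the best possible among Bayes rules that treat the labels symmetrically. We also prove that the rule is nearly optimal in set size at each input, and determine the corresponding constant in every $\ell_q$ norm with $q\ge2$.

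## 1 Introduction

A set-valued classifier expresses doubt by returning several labels. The usual way to design one is decision-theoretic: specify how useful each set would be for each true label, and return the set with the largest expected utility (del Coz et al., 2009; Zaffalon et al., 2012; Mortier et al., 2021). Soloff et al. (2024a) start from a different requirement, namely that removing one training point should rarely produce a disjoint set. Their rule, the inflated argmax, meets this requirement for every bagged learning algorithm. In their experiments, the utility-maximizing rules serve as competitors.

In this paper, we ask whether the two approaches must compete. *Is there a utility whose maximizer is automatically stable, and how much decisiveness does it cost?* We give such a utility and find the cost exactly in the limit of many classes and small tolerance.

### 1.1 Problem setting

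There are $L\ge2$ labels. A learning algorithm $\mathcal A$ maps a training set and a test point to a vector $w$ in the probability simplex $\Delta_{L-1}$. A *selection rule* $s$ then returns a nonempty set $s(w)\subseteq[L]$. We use two notions from Soloff et al. (2024a).

- A classifier has *selection stability* $\delta$ at sample size $n$ if, for every training set of size $n$ and every test point, at most $\delta n$ of the $n$ leave-one-out outputs are disjoint from the full-data output.
- A rule is *$\varepsilon$-compatible* if $\|v-w\|<\varepsilon$ implies $s(v)\cap s(w)\neq\varnothing$, where $\|\cdot\|$ is the Euclidean norm.

Compatibility transfers stability from the probabilities to the selected set. The inflated argmax,
$$
\operatorname{argmax}^\varepsilon(w)=\{j:\operatorname{dist}(w,R_j)<\varepsilon\},\qquad R_j=\Big\{v\in\mathbb R^L: v_j\ge\max_{\ell\ne j}v_\ell+\varepsilon/\sqrt2\Big\},
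$$
is $\varepsilon$-compatible, and it returns $\{j\}$ exactly on $R_j$ (Soloff et al., 2024a, Theorem 9 and Lemma 15).

Throughout, $w_{[1]}\ge\dots\ge w_{[L]}$ are the sorted entries of $w$. We write $w(S)=\sum_{j\in S}w_j$ and $\bar w_S=w(S)/|S|$.

### 1.2 Overview of main results

Set
$$
\kappa=1+\frac1{\sqrt2}\approx1.707,\qquad c=\kappa\cdot\frac{\varepsilon}{\sqrt2}=\frac{1+\sqrt2}{2}\,\varepsilon .
$$

**Definition 1 (Pooled argmax).** For $w\in\mathbb R^L$, the *pooled argmax* $\operatorname{pool}^\varepsilon(w)$ is the largest nonempty set $S\subseteq[L]$ that maximizes
$$
\bar w_S-\frac{c}{\sqrt{|S|}}. \tag{1}
$$

The objective is the worst-case value of $\bar v_S$ over $\|v-w\|\le c$. Pooling more labels lowers the average score, but makes that average harder to perturb. On the simplex, (1) is the expectation, for a label $\ell$ drawn from $w$, of
$$
u_\varepsilon(\ell,S)=\frac{\mathbf 1\{\ell\in S\}}{|S|}-\frac{c}{\sqrt{|S|}}. \tag{2}
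$$

We show that the pooled argmax is $\varepsilon$-compatible, and that it returns a single label once that label leads by $c$ (Theorem 7 and Proposition 8). This lead is $\kappa$ times the one required by the inflated argmax, and no symmetric utility achieves a smaller constant (Theorem 9). The rule is also nearly the smallest of its kind at each input (Theorem 10). For the standard family of discounted utilities, we find the exact tradeoff between lead and stability, which is quadratically worse when $L$ is large (Theorem 11).

## 2 Framework: stable Bayes rules

**Definition 2 (Bayes rule).** A *utility* assigns a number $u(\ell,S)$ to each label $\ell$ and nonempty set $S$, with distinct sets receiving distinct vectors $u(\cdot,S)$. It is *symmetric* if it is unchanged when the labels are permuted. A *Bayes rule* for $u$ is a selection rule that, at every $w$, returns a maximizer of $\sum_\ell w_\ell u(\ell,S)$.

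Without the distinctness requirement, every rule would be Bayes for $u\equiv0$. With it, the maximizer is unique on a dense subset of the simplex.

Our lower bounds also apply to a class of rules defined without reference to a utility.

**Definition 3 (Convex rule).** A selection rule is *convex* if $\{w:s(w)=S\}$ is convex for every $S$.

We measure how decisive a rule is by the lead it needs in order to commit to one label.

**Definition 4 (Margin).** The *margin* of $s$ is the infimum of all $\gamma\ge0$ such that $s(w)=\{j\}$ whenever $w_j>\max_{\ell\ne j}w_\ell+\gamma$.

For $\varepsilon\le1$, the inflated argmax has margin $\varepsilon/\sqrt2$.

### 2.1 Interpreting the definitions

Expected utility is linear in $w$, so a Bayes rule that breaks ties by a fixed ordering of the sets is convex. Convexity is also useful in its own right. If every model in an ensemble yields the set $S$, a convex rule returns $S$ for their average.

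Convexity also lets us check a rule against observed labels. Suppose the estimated probabilities are calibrated, and consider the test points at which a convex rule reports $S$. The distribution of the true label among these points is an average of vectors mapped to $S$. Applying the rule to that distribution therefore gives $S$ again.

### 2.2 Connection to the inflated argmax

Two models can agree on a pair of labels while the inflated argmax of their average contains every label.

**Proposition 5.** Let $L\ge3$ and $0<\varepsilon\le1$. There are $w,w'\in\Delta_{L-1}$ such that
$$
\operatorname{argmax}^\varepsilon(w)=\operatorname{argmax}^\varepsilon(w')=\{1,2\},\qquad \operatorname{argmax}^\varepsilon\Big(\frac{w+w'}2\Big)=[L].
$$
The inflated argmax is neither convex nor a Bayes rule for any utility.

The proofs of this and the remaining results are in the appendices.

## 3 Methodology: a stable utility-maximizing classifier

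We keep the first stage of the pipeline of Soloff et al. (2024a) and replace the second. Let $\widetilde{\mathcal A}_m$ return the expectation of the output of $\mathcal A$ over a random bag of $m$ of the $n$ training points. Let $p_{n,m}$ be the probability that a given point is in the bag. Thus $p_{n,m}=1-(1-1/n)^m$ for sampling with replacement, and $p_{n,m}=m/n$ for sampling $m<n$ points without replacement.

**Theorem 6.** For every base algorithm $\mathcal A$, every $n\ge2$ and every $\varepsilon>0$, the classifier $\operatorname{pool}^\varepsilon\circ\widetilde{\mathcal A}_m$ has selection stability
$$
\delta=\frac1{\varepsilon^2}\cdot\frac{1-1/L}{n-1}\cdot\frac{p_{n,m}}{1-p_{n,m}}. \tag{3}
$$
Its output maximizes the expectation of (2) under the bagged probabilities. It is a singleton whenever the largest of these probabilities exceeds all others by at least $c$.

The bound (3) is the same as the one proved for the inflated argmax.

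### 3.1 The pooled argmax leads to selection stability

**Theorem 7.** If $v,w\in\mathbb R^L$ and $\|v-w\|<\varepsilon$, then every maximizer of (1) at $v$ intersects every maximizer at $w$. In particular, $\operatorname{pool}^\varepsilon$ is $\varepsilon$-compatible.

If disjoint sets are optimal at $w$ and at $v$, then each is at least as good as their union. The proof adds these two inequalities and applies Cauchy–Schwarz.

**Proposition 8 (Basic properties).** The maximizers of (1) are nested, so Definition 1 determines a unique set. The pooled argmax has the following properties.

1. It is permutation invariant and convex, and it is a Bayes rule for (2).
2. Each selected label has a strictly larger score than each unselected label. In particular, the output contains the argmax, and it can be computed by sorting $w$ and comparing $L$ prefix averages.
3. It returns a singleton if and only if
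$$
w_{[1]}-\frac{w_{[2]}+\dots+w_{[k]}}{k-1}>c\,\frac{\sqrt k}{\sqrt k+1}\qquad\text{for all }k=2,\dots,L. \tag{4}
$$
Hence its margin is at most $c\sqrt L/(\sqrt L+1)$.

At $k=2$ the threshold in (4) equals $\varepsilon/\sqrt2$. Against a single rival, the pooled argmax therefore requires the same lead as the inflated argmax. The cost arises when there are several rivals.

**Proof of Theorem 6.** Soloff et al. (2024b) prove that, for any base algorithm, training set and test point, at most a fraction (3) of the leave-one-out outputs of $\widetilde{\mathcal A}_m$ lie at distance $\varepsilon$ or more from its full-data output (see also Soloff et al., 2024a, Theorem 8). For all other deletions, the selected sets intersect by Theorem 7. The remaining claims follow from Proposition 8. ∎

### 3.2 Optimality of the pooled argmax

We first show that the factor $\kappa$ cannot be improved.

**Theorem 9 (Optimal margin).** Let $0<\varepsilon\le1/2$, let $K=\min\{L,\lfloor c^{-2}\rfloor\}$, and let $k_0=\lfloor K/2\rfloor+1$. Let $s$ be an $\varepsilon$-compatible rule whose output always contains a label of largest score. Suppose that $s$ is either a Bayes rule for a symmetric utility, or permutation invariant and convex. Then its margin is at least
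$$
c\,\frac{\sqrt{k_0}}{\sqrt{k_0}+1}.
$$
Consequently, the smallest margin in either class is $\big(\kappa-O(L^{-1/2}+\varepsilon)\big)\,\varepsilon/\sqrt2$.

The constant comes from a geometric series. We will see that such a rule can return exactly $k\le L/2$ labels only if the mean of the top $k$ scores exceeds the mean of the top $2k$ by $\varepsilon/(2\sqrt{2k})$. One vector can narrowly fail this test at every scale. Averaging its other selected scores then leaves the output unchanged, while giving the top label a lead of nearly
$$
\sum_{k=1,2,4,\dots}\frac{\varepsilon}{2\sqrt{2k}}=c.
$$

The margin concerns only singleton outputs. The next result compares outputs of all sizes, one input at a time.

**Theorem 10 (Near-optimal size).** Let $s$ be $\varepsilon$-compatible, permutation invariant and convex, and suppose that it contains the argmax. Fix any $w\in\Delta_{L-1}$.

1. We have $\operatorname{pool}^{\varepsilon/\kappa}(w)\subseteq s(w)$.
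2. Let $0<\eta\le1/7$, and suppose that $\varepsilon\le1/\sqrt L$ or that $\operatorname{pool}^{(1-\eta)\varepsilon}(w)\ne[L]$. Then
$$
\big|\operatorname{pool}^{(1-\eta)\varepsilon}(w)\big|\le\Big(1+\frac1{16\eta}\Big)^2|s(w)|.
$$

For example, when $\varepsilon\le1/\sqrt L$, the pooled argmax at tolerance $15\varepsilon/16$ never returns more than four times as many labels as $s$. This holds even if $s$ was designed for the particular input $w$.

## 4 Comparisons

**Discounted utilities.** A *discounted utility* has the form
$$
u(\ell,S)=g(|S|)\,\mathbf 1\{\ell\in S\},\qquad g>0,\quad g(1)=1.
$$
This family includes the $F_1$ score of del Coz et al. (2009) and the utilities $u_{65}$ and $u_{80}$ of Zaffalon et al. (2012); see Mortier et al. (2021). It treats all wrong answers alike, whereas (2) penalizes a small wrong set more than a large one. This difference changes the order of the achievable margin.

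**Theorem 11.** Let $0<\gamma<1$. If a Bayes rule for a discounted utility is $\varepsilon$-compatible and has margin at most $\gamma$, then
$$
\varepsilon\le\frac{2\sqrt2\,\gamma}{1+\gamma}\Big(\gamma+\frac{1-\gamma}{L}\Big). \tag{5}
$$
For every $L$ and every $\gamma\le1/20$, some such rule attains equality.

For small $\varepsilon$, the best margin in this family is thus of order $\min\{L\varepsilon,\sqrt\varepsilon\}$. Table 1 evaluates the formulas.

| | $L=2$ | $L=10$ | $L=100$ | $L=1000$ |
|---|---|---|---|---|
| Inflated argmax | 1 | 1 | 1 | 1 |
| Lower bound of Theorem 9 | 1 | 1.21 | 1.50 | 1.63 |
| Pooled argmax | 1 | 1.30 | 1.55 | 1.65 |
| Best discounted utility | 1 | 4.87 | 20.7 | 26.2 |

*Table 1: Margins in units of $\varepsilon/\sqrt2$, at $\varepsilon=0.001$.*

**The inflated argmax.** Neither rule always returns the smaller set. If one label leads by $0.8\varepsilon$ and all others are tied, the inflated argmax returns that label, while the pooled argmax returns $[L]$ for $L\ge4$.

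In the other direction, suppose that 25 tied labels lead all the rest, also tied, by $\varepsilon/4$. The inflated argmax returns all $L$ labels, since $\varepsilon/4+\varepsilon/\sqrt2<\varepsilon$. The pooled argmax returns only the 25 leaders, however large $L$ is, since $\varepsilon/4>c/5$.

**Other norms.** Now define compatibility using the $\ell_q$ norm. The rule $\{j:w_j>w_{[1]}-2^{-1/q}\varepsilon\}$ is then $\varepsilon$-compatible with margin $2^{-1/q}\varepsilon$, which we take as the benchmark. Put
$$
B_q(k)=\frac\varepsilon2\cdot\frac{k-k^{1-1/q}}{2^{1/q}-1}\quad(q<\infty),\qquad B_\infty(k)=\frac\varepsilon2\,k\log_2k .
$$

**Theorem 12.** Let $2\le q\le\infty$. The rule returning the largest maximizer of $\bar w_S+B_q(|S|)/|S|$ is a convex, permutation invariant Bayes rule. It is $\varepsilon$-compatible in $\ell_q$, and its margin is at most $B_q(L)/(L-1)$.

Conversely, let $\varepsilon\le1/L$ and $k_0=\lfloor L/2\rfloor+1$. Every rule as in Theorem 9, with compatibility measured in $\ell_q$, has margin at least $B_q(k_0)/(k_0-1)$.

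For finite $q$, the ratio of the optimal margin to the benchmark therefore tends to $1/(2-2^{1-1/q})$ as $L\to\infty$ with $\varepsilon\le1/L$. For $q=\infty$ it is $\frac12\log_2L+O(1)$. A guarantee on each probability separately would thus not give a bounded cost. The Euclidean guarantee supplied by bagging does.

## 5 Discussion

**Related work.** The closest work is Soloff et al. (2024a), whose framework we use. Their optimality proof exchanges two coordinates of the score vector. Our lower bounds extend that argument by exchanging two blocks, after first averaging within each. The inflated argmax has since been applied to model selection (Adrian et al., 2024), extended to ranking (Liang et al., 2025), and evaluated under other measures of instability (Edelhertz et al., 2026). Barber and Samworth (2026) extend ensembling guarantees to other perturbations of the data. On the decision-theoretic side, Tran et al. (2026) design new discounted utilities. We know of no earlier work on which utilities have an $\varepsilon$-compatible Bayes rule.

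The connection between expected-utility maximization and convex level sets is classical (Osband, 1985; Gneiting, 2011). For finitely many reports, Lambert and Shoham (2009) characterize the possible partitions as power diagrams. Convexity also corresponds to the consistency axiom of social choice (Young, 1975).

The first term of (2) is the discounted accuracy studied by Zaffalon et al. (2012). Replacing $c/\sqrt{|S|}$ by $c/|S|$ in (1) gives, up to ties, the support of the sparsemax of $w/c$ (Martins and Astudillo, 2016). The square root is what makes the compatibility radius independent of $L$.

**Overview, limitations and open questions.** Stability and utility maximization can be achieved together, at the cost of a factor $1+1/\sqrt2$ in the margin. The best discounted utility is quadratically worse when there are many classes.

Our lower bounds concern $\varepsilon$-compatibility, so they do not exclude a particular learning algorithm being stable under a less cautious rule. They also assume that labels are treated symmetrically, and we do not know the best margin without that assumption. For fixed $L\ge3$, a gap remains between Proposition 8 and Theorem 9.

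The construction has no direct analogue for top-$k$ selection with $k\ge2$. A permutation invariant rule that contains the argmax and returns at least two labels must return $[L]$ at every vertex of the simplex. If it is convex, it then returns $[L]$ everywhere. Stable Bayes rules for ranking may therefore need richer reports than a single set of labels.

## Appendix A: Proofs of properties of the selection rules

### A.1 Proof of Proposition 5

Let $b=(1-0.9\varepsilon)/L$ and $w=b\mathbf 1+\varepsilon(0.75,\,0.15,\,0,\dots,0)$. Obtain $w'$ by exchanging the first two coordinates.

At $w$, label 1 is selected because it is the argmax. Label 2 is selected because $b\mathbf 1+\varepsilon(0.09,\,0.81,\,0,\dots,0)$ lies in $R_2$, at distance $0.66\sqrt2\,\varepsilon<\varepsilon$. For $j\ge3$, reaching $R_j$ requires changing $w_1-w_j$ by at least $(0.75+1/\sqrt2)\varepsilon$. This takes a displacement of at least $(0.75+1/\sqrt2)\varepsilon/\sqrt2>\varepsilon$. So the output at $w$, and by symmetry at $w'$, is $\{1,2\}$.

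The midpoint is $b\mathbf 1+\varepsilon(0.45,\,0.45,\,0,\dots,0)$. Its squared distance from
$$
b\mathbf 1+\varepsilon(0.07,\,0.07,\,0.78,\,0,\dots,0)\in R_3
$$
is $0.8972\,\varepsilon^2$. Thus label 3 is selected, and by symmetry the output is $[L]$.

All these comparisons with $\varepsilon$ are strict, so they persist under small changes to $w$ and $w'$. If the rule were Bayes, we could choose both points so that $\{1,2\}$ is the unique maximizer of expected utility. It would then be the unique maximizer at their midpoint, a contradiction. ∎

### A.2 Proof of Theorem 7

We isolate the main inequality, which is used again in Appendix C.

**Lemma 13.** Let $S,T$ be disjoint and nonempty, let $U=S\cup T$, and let $b>0$. If
$$
\bar w_S-\bar w_U\ge b\big(|S|^{-1/2}-|U|^{-1/2}\big),\qquad \bar v_T-\bar v_U\ge b\big(|T|^{-1/2}-|U|^{-1/2}\big),
$$
then $\|w-v\|\ge2b/(1+\sqrt2)$.

*Proof.* Write $k=|S|$, $k'=|T|$ and $N=k+k'$, and let
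$$
\xi=\frac{k'}N\mathbf 1_S-\frac kN\mathbf 1_T .
$$
Then $k(\bar w_S-\bar w_U)=\langle w,\xi\rangle$ and $k'(\bar v_T-\bar v_U)=-\langle v,\xi\rangle$. Multiplying the hypotheses by $k$ and $k'$ and adding gives
$$
\langle w-v,\xi\rangle\ge b\big(\sqrt k+\sqrt{k'}-\sqrt N\big)=\frac{2b\sqrt{kk'}}{\sqrt k+\sqrt{k'}+\sqrt N}.
$$
Since $\|\xi\|=\sqrt{kk'/N}$ and $\sqrt k+\sqrt{k'}\le\sqrt{2N}$, Cauchy–Schwarz gives the claim. ∎

Suppose that disjoint sets $S$ and $T$ maximize (1) at $w$ and $v$. Comparing each with $S\cup T$ gives the hypotheses of Lemma 13 with $b=c$. Hence $\|w-v\|\ge2c/(1+\sqrt2)=\varepsilon$. ∎

### A.3 Proof of Proposition 8

Let $t$ be the maximum of (1), and set $F(S)=t|S|+c\sqrt{|S|}-w(S)$. Then $F\ge0$ on all subsets, including $\varnothing$, and the maximizers are the nonempty zeros of $F$. If $S$ and $T$ are not nested, strict concavity of the square root gives
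$$
F(S\cup T)+F(S\cap T)<F(S)+F(T).
$$
So they cannot both be maximizers.

For part 1, permutation invariance follows from the uniqueness of the largest maximizer. Suppose $S$ is the largest maximizer at both $v$ and $w$. At a point strictly between them, $S$ is a maximizer by linearity. Any other maximizer there is also a maximizer at $v$ and at $w$, and so is contained in $S$. This proves convexity. The vectors $u_\varepsilon(\cdot,S)$ are distinct because $S$ is the set of their largest coordinates.

For part 2, suppose that $i\in S$, $j\notin S$ and $w_j\ge w_i$. Replacing $i$ by $j$ gives a second maximizer that is not nested with $S$, which is impossible.

For part 3, the output is a singleton exactly when
$$
w_{[1]}-\frac{w_{[1]}+\dots+w_{[k]}}k>c\Big(1-\frac1{\sqrt k}\Big)\qquad\text{for all }k\ge2.
$$
Multiplying by $k/(k-1)$ gives (4). ∎

## Appendix B: Proofs of optimality

For $k\le L/2$, define the gap between the first two blocks of $k$ scores,
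$$
G_k(w)=\frac1k\sum_{j=1}^k\big(w_{[j]}-w_{[k+j]}\big).
$$
We also use the decreasing sequence $a_j=\sqrt j-\sqrt{j-1}$. It satisfies
$$
\frac ck\sum_{j=1}^k(a_j-a_{k+j})=\frac{c(2-\sqrt2)}{\sqrt k}=\frac{\varepsilon}{\sqrt{2k}}. \tag{6}
$$

Let permutations act on vectors by $(\sigma w)_{\sigma(j)}=w_j$. Given a rule $s$ and a point $w$ with $s(w)=S$, call $w$ *regular* if
$$
s(\sigma x)=\sigma S\quad\text{for every permutation }\sigma\text{ and every }x\in\operatorname{conv}\{\pi w:\pi S=S\}.
$$
At a regular point, we may therefore average groups of coordinates within $S$, and within its complement, without changing the output.

For a permutation invariant convex rule, every point is regular. For a Bayes rule of a symmetric utility, every point with a unique maximizer is regular, by symmetry and linearity. In both cases the regular points are dense.

**Lemma 14.** Let $s$ be $\varepsilon$-compatible, and suppose that its output always contains a label of largest score. Let $w$ be regular, with $s(w)=S$ and $|S|=k$. Then:

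1. $w_i>w_j$ for all $i\in S$ and $j\notin S$.
2. If $2k\le L$, then $G_k(w)\ge\varepsilon/\sqrt{2k}$.

*Proof.* Obtain $x$ from $w$ by averaging the coordinates in $S$. Then $s(x)=S$, so $\bar w_S\ge w_j$ for all $j\notin S$. Suppose that $w_i\le w_j$ for some $i\in S$ and $j\notin S$. Some point $y$ on the segment from $w$ to $x$ then has $y_i=y_j$. Exchanging $i$ and $j$ fixes $y$ but changes $S$, which contradicts regularity.

For part 2, let $T$ consist of $k$ highest-scoring labels outside $S$. Obtain $y$ from $w$ by averaging within $S$ and within $T$, and obtain $y'$ from $y$ by exchanging these two blocks. Regularity gives $s(y)=S$ and $s(y')=T$. Compatibility then gives
$$
\varepsilon\le\|y-y'\|=\sqrt{2k}\,G_k(w). \qquad ∎
$$

### B.1 Proof of Theorem 9

The assumption $\varepsilon\le1/2$ ensures that $K\ge2$. Fix $0<c'<c$ and define
$$
v_j=\frac{1-c'\sqrt K}{K}+c'a_j\quad(j\le K),\qquad v_j=0\quad(j>K).
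$$
This is a nonincreasing probability vector. By (6), $G_k(v)<\varepsilon/\sqrt{2k}$ for every $k\le K/2$.

The same strict inequalities hold at every regular point $w$ close enough to $v$. By Lemma 14, $s(w)$ consists of the top $k$ labels for some $k\ge k_0\ge2$. Average all the selected coordinates except the largest. The output is unchanged, so it is not a singleton. The top label now leads by
$$
w_{[1]}-\frac{w_{[2]}+\dots+w_{[k]}}{k-1}\ \ge\ w_{[1]}-\frac{w_{[2]}+\dots+w_{[k_0]}}{k_0-1}.
$$
The margin of $s$ is at least this quantity. As $w\to v$, the right side tends to
$$
c'\Big(1-\frac{\sqrt{k_0}-1}{k_0-1}\Big)=c'\frac{\sqrt{k_0}}{\sqrt{k_0}+1}.
$$
Letting $c'\uparrow c$ proves the bound. The last assertion follows from Proposition 8 and $k_0^{-1/2}=O(L^{-1/2}+\varepsilon)$. ∎

### B.2 Proof of Theorem 10

For nonincreasing vectors $x,v\in\mathbb R^N$, we say that $v$ *majorizes* $x$ if their totals agree and every prefix sum of $v$ is at least the corresponding prefix sum of $x$. Rado's theorem states that $x$ is then a convex combination of rearrangements of $v$ (see Marshall et al., 2011).

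**Lemma 15.** Let $s$ be as in Theorem 10, let $2\le N\le L$, and put $J=\lfloor N/2\rfloor$. Suppose that $v\in\Delta_{L-1}$ is nonincreasing and satisfies
$$
v_{J+1}=\dots=v_N,\qquad G_k(v)<\varepsilon/\sqrt{2k}\quad\text{for all }k\le J.
$$
If $x_j=v_j$ for $j>N$, and $(v_1,\dots,v_N)$ majorizes $(x_1,\dots,x_N)$, then $s(x)\supseteq[N]$.

*Proof.* By part 1 of Lemma 14, $s(v)=[k]$ for some $k$, and $J<k<N$ is impossible. Part 2 excludes $k\le J$. Hence $s(v)\supseteq[N]$, so rearranging the first $N$ coordinates of $v$ leaves the output unchanged. Rado's theorem and convexity give $s(x)=s(v)$. ∎

For $j\ge2$, define
$$
\phi_j=\sqrt j-ja_j=\sqrt{j-1}-(j-1)a_j=\Big(\frac1{\sqrt j}+\frac1{\sqrt{j-1}}\Big)^{-1}\le\frac{\sqrt j}2. \tag{7}
$$

Assume without loss of generality that $w$ is nonincreasing, and let $W_j=w_1+\dots+w_j$. Set $b=c/\kappa=\varepsilon/\sqrt2$ in part 1, and $b=(1-\eta)c$ in part 2. Let $[N]$ be the largest maximizer of $\bar w_S-b/\sqrt{|S|}$, and let $t$ be the maximum value. Then
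$$
W_j\le tj+b\sqrt j\quad\text{for all }j,\qquad\text{with equality at }j=N. \tag{8}
$$
Both parts are immediate if $N=1$. So assume $N\ge2$ and put $J=\lfloor N/2\rfloor$.

**Part 1.** Applying (8) at $N-1$ and $N$ gives $w_N\ge t+ba_N$. The numbers $X_j=W_j-jw_N$ are nondecreasing for $1\le j\le N$, and they satisfy
$$
X_j\le b(\sqrt j-ja_N)<b\sqrt j,\qquad X_N\le b\phi_N\le b\sqrt N/2<b\sqrt J.
$$
Choose $0<b'<b$ such that $X_j\le b'\sqrt j$ for all $j\le N$, and $X_N\le b'\sqrt J$. Let $v$ agree with $w$ beyond coordinate $N$, and let its first $N$ prefix sums be
$$
jw_N+\min\{X_N,\ b'\sqrt j\}.
$$
The minimum is a concave nondecreasing function of $j$, constant from $j=J$ onward. So $v$ is a nonincreasing probability vector with $v_{J+1}=\dots=v_N=w_N$. It majorizes $w$ on $[N]$. For $k\le J$,
$$
G_k(v)\le\bar v_{[k]}-w_N\le\frac{b'}{\sqrt k}<\frac{\varepsilon}{\sqrt{2k}},
$$
where $\bar v_{[k]}$ is the mean of the first $k$ coordinates. Lemma 15 gives $s(w)\supseteq[N]$.

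**Part 2.** By Lemma 14, $s(w)=[k]$ for some $k$. Since $\eta\le1/7$, we have $(1+1/(16\eta))^2>2$. We may therefore assume $2k<N$, and hence $k\le J$.

*Step 1: constructing a test vector.* Fix $0<c'<c$. Let $v$ agree with $w$ beyond coordinate $N$, and set
$$
v_j=z+c'(a_j-a_{J+1})_+\quad(j\le N),\qquad z=\frac{W_N-c'\phi_{J+1}}N.
$$
By (7), the first $N$ coordinates sum to $W_N$. We check that $v$ is nonnegative and nonincreasing.

Suppose first that $N<L$. Then (8) gives $w_{N+1}\le t+ba_{N+1}$, and so
$$
W_N-Nw_{N+1}\ge b\phi_{N+1}.
$$
Since $J\le\frac23N$ and $J+1\le\frac23(N+1)$, (7) gives
$$
\phi_{J+1}\le\sqrt{2/3}\,\phi_{N+1}\le(1-\eta)\phi_{N+1}.
$$
It follows that $z\ge w_{N+1}$.

If $N=L$, then $\varepsilon\le1/\sqrt L$ by assumption. Thus $c'\phi_{J+1}\le c\sqrt L/2<1=W_L$, and $z\ge0$.

In both cases $v_{J+1}=\dots=v_N$, and $v_i-v_j\le c'(a_i-a_j)$ for $i<j\le N$. By (6), $v$ satisfies the hypotheses of Lemma 15.

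*Step 2: comparing it with $w$.* Obtain $x$ from $w$ by averaging within $[k]$ and within $\{k+1,\dots,N\}$. Then $s(x)=[k]$, so by Lemma 15, $v$ does not majorize $x$ on $[N]$.

The prefix sums of $v$ are concave. Those of $x$ are linear between $0$ and $k$, and between $k$ and $N$. The two sequences agree at $0$ and $N$, so the majorization inequality must fail at $k$. That is,
$$
W_k-\frac kNW_N>c'\Big(\sqrt k-ka_{J+1}-\frac kN\phi_{J+1}\Big). \tag{9}
$$
By (8), the left side is at most $(1-\eta)c\,(\sqrt k-k/\sqrt N)$.

*Step 3: bounding $N/k$.* We claim that
$$
Na_{J+1}+\phi_{J+1}=(N-J)a_{J+1}+\sqrt J\le\tfrac32\sqrt{N/2}.
$$
If $N=2J$, this follows from $a_{J+1}\le1/(2\sqrt J)$. If $N=2J+1$, the middle expression equals $\frac32\int_J^{J+1}\sqrt y\,dy$, and the claim follows from concavity.

Let $c'\uparrow c$ in (9), and put $r=\sqrt{k/N}$. We obtain
$$
(1-\eta)(1-r)\ge1-\frac3{\sqrt8}\,r .
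$$
Rearranging gives $1/r\le1+(3/\sqrt8-1)/\eta$. Since $3/\sqrt8-1<1/16$, the proof is complete. ∎

## Appendix C: Proofs of the comparisons

### C.1 Proof of Theorem 11

Write $\theta_k=\gamma+(1-\gamma)/k$.

**The bound.** Consider a vector supported on $k$ labels, with one label leading the other $k-1$ by slightly more than $\gamma$. The singleton must be optimal, so its expected utility is at least $g(k)$. Letting the lead decrease to $\gamma$ gives $g(k)\le\theta_k$.

Now take $w=(x,y,z,\dots,z)$, where
$$
x=\theta_L,\qquad y=\frac{1-\gamma}{1+\gamma}\,\theta_L,\qquad z=\frac{1-x-y}{L-2}.
$$
Here $x+y=\theta_L/\theta_2\le1$. When $L=2$ equality holds and there are no further coordinates, and we set $z=0$ below. We have $z\le y$, because
$$
x+(L-1)y-1=\frac{(L-1)(L-2)\gamma(1-\gamma)}{L(1+\gamma)}\ge0.
$$
For $2\le k\le L$, every set of size $k$ therefore has expected utility at most
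$$
\Big(\gamma+\frac{1-\gamma}k\Big)(x+y-2z+kz).
$$
This expression is convex in $k$, and it equals $x$ at both $k=2$ and $k=L$. So $\{1\}$ is a maximizer at $w$.

The set $\{1\}$ is the unique maximizer at the vertex $e_1$. It is therefore the unique maximizer at $(1-\lambda)w+\lambda e_1$ for every $\lambda\in(0,1]$. Exchanging the first two coordinates of this vector makes $\{2\}$ the unique maximizer. Compatibility, with $\lambda\downarrow0$, gives $\varepsilon\le\sqrt2(x-y)$, which is (5).

**Attainment.** Let $\gamma\le1/20$ and define
$$
\beta=\frac{\gamma}{(1+\gamma)(1-1/\sqrt2)}<1,\qquad D_k=(1-\beta)k+\beta\sqrt k,\qquad g(k)=\max\{1/D_k,\ \theta_L\}.
$$
Let $s$ be a Bayes rule for this utility that returns $[L]$ whenever $[L]$ is a maximizer.

We first check that $g(k)\le\theta_k$ for $k\ge2$. Clearly $\theta_L\le\theta_k$. The inequality $1/D_k\le\theta_k$ is equivalent to
$$
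\frac{1-1/\sqrt k}{1-1/\sqrt2}\le\frac{(k-1)(1+\gamma)}{1+(k-1)\gamma}.
$$
Equality holds at $k=2$. For $k=3,4$, the left side is below $1.71$ and the right side exceeds $1.9$. For $k\ge5$, the left side is below $3.42$ and the right side is at least $3.5$.

Suppose label 1 leads by more than $\gamma$, and let $S$ consist of $k\ge2$ highest-scoring labels. Then
$$
w_1>\frac{w(S)+(k-1)\gamma}k\ge\theta_k\,w(S)\ge g(k)\,w(S).
$$
So the margin is at most $\gamma$.

Finally, suppose that $S=s(w)$ and $T=s(v)$ are disjoint, and let $U=S\cup T$. Since $S\ne[L]$, the optimal expected utility $t$ at $w$ exceeds $\theta_L$. This forces $g(|S|)=1/D_{|S|}$. Since also $g(|U|)\ge1/D_{|U|}$, optimality of $S$ gives
$$
\bar w_S=t\big(1-\beta+\beta|S|^{-1/2}\big),\qquad \bar w_U\le t\big(1-\beta+\beta|U|^{-1/2}\big).
$$
The first hypothesis of Lemma 13 thus holds with $b=\theta_L\beta$, and the second follows in the same way. Hence
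$$
\|w-v\|\ge\frac{2\theta_L\beta}{1+\sqrt2}=\frac{2\sqrt2\,\gamma\,\theta_L}{1+\gamma}. \qquad ∎
$$

### C.2 Proof of Theorem 12

Write $B=B_q$ and $\alpha=1-1/q\in[1/2,1]$. The function $B$ is strictly convex, with $B(0)=B(1)=0$. The proof of Proposition 8 therefore applies with $-B(|S|)$ in place of $c\sqrt{|S|}$. It gives the stated properties of the rule, and bounds its margin by
$$
\max_{2\le k\le L}\frac{B(k)}{k-1}=\frac{B(L)}{L-1}.
$$

**Compatibility.** Suppose that disjoint sets $S,T$ are optimal at $w,v$. In the notation of Lemma 13, comparing each with their union gives
$$
\langle w-v,\xi\rangle\ge B(N)-B(k)-B(k').
$$
Let $x=k/N$ and $y=k'/N$. The exponent dual to $q$ is $1/\alpha\in[1,2]$, and concavity gives
$$
\|\xi\|_{1/\alpha}=(Nxy)^\alpha\big(x^{1/\alpha-1}+y^{1/\alpha-1}\big)^\alpha\le\tfrac12(4Nxy)^\alpha .
$$
By Hölder's inequality, it suffices to prove
$$
B(N)-B(k)-B(k')\ge\frac\varepsilon2(4Nxy)^\alpha. \tag{10}
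$$

For $\alpha<1$, (10) reads $x^\alpha+y^\alpha-1\ge(2^{1-\alpha}-1)(4xy)^\alpha$. Dividing by $(xy)^\alpha$ shows that it is equivalent to
$$
(x^{-\alpha}-1)(y^{-\alpha}-1)\le(2^\alpha-1)^2. \tag{11}
$$
Let $h(z)=\log\big((1+e^z)^\alpha-1\big)$. With $r=e^z$,
$$
\frac{\alpha}{h'(z)}=1-\frac{(1+r)^{1-\alpha}-1}{r}.
$$
The right side is positive, and it increases with $r$ because $(1+r)^{1-\alpha}$ is concave. So $h$ is concave, and $h(z)+h(-z)\le2h(0)$. Taking $e^z=y/x$ gives (11). The case $q=\infty$ follows by letting $\alpha\uparrow1$ in (10).

**The lower bound.** In the $\ell_q$ norm, the proof of Lemma 14 gives $G_k(w)\ge\varepsilon(2k)^{-1/q}$ in part 2. Fix $0<\lambda<1$, and let $v$ have prefix sums
$$
v_1+\dots+v_j=\frac jL\big(1+\lambda B(L)\big)-\lambda B(j).
$$
By convexity of $B$, the vector $v$ is nonincreasing, and
$$
v_L\ge\frac1L-\Big(B'(L)-\frac{B(L)}L\Big)\ge\frac1L-\frac{\varepsilon}{2\ln2}\ge0.
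$$
So $v\in\Delta_{L-1}$. For $k\le L/2$,
$$
G_k(v)=\lambda\,\frac{B(2k)-2B(k)}{k}=\lambda\varepsilon(2k)^{-1/q}.
$$
As in Appendix B.1, the rule returns at least $k_0$ labels at all regular points near $v$. Averaging the selected coordinates other than the largest shows that its margin is at least
$$
v_1-\frac{v_2+\dots+v_{k_0}}{k_0-1}=\lambda\,\frac{B(k_0)}{k_0-1}.
$$
Letting $\lambda\uparrow1$ completes the proof. ∎

Finally, we verify that the benchmark rule of Section 4 is compatible. Suppose its outputs at $w$ and $v$ are disjoint, and let $i$ and $j$ be labels of largest score in $w$ and $v$. Then $\langle w-v,e_i-e_j\rangle\ge2^{1-1/q}\varepsilon$, and Hölder's inequality gives $\|w-v\|_q\ge\varepsilon$.

## References

Adrian, M., Soloff, J. A., and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

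del Coz, J. J., Díez, J., and Bahamonde, A. (2009). Learning nondeterministic classifiers. *Journal of Machine Learning Research*, 10.

Edelhertz, B., Nguyen, S. D., and McCormick, T. H. (2026). Evaluating ensemble methods for algorithmic stability under data perturbations. arXiv:2611.33375.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106.

Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. *ACM Conference on Electronic Commerce*.

Liang, R., Soloff, J. A., Barber, R. F., and Willett, R. (2025). Assumption-free stability for ranking problems. arXiv:2506.02257.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. *International Conference on Machine Learning*.

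Mortier, T., Wydmuch, M., Dembczyński, K., Hüllermeier, E., and Waegeman, W. (2021). Efficient set-valued prediction in multi-class classification. *Data Mining and Knowledge Discovery*, 35.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

Soloff, J. A., Barber, R. F., and Willett, R. (2024a). Building a stable classifier with the inflated argmax. arXiv:2405.14064.

Soloff, J. A., Barber, R. F., and Willett, R. (2024b). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

Tran, K.-D., Nguyen, D.-M., Nguyen, V.-L., Hoang, X.-T., Destercke, S., and Huynh, V.-N. (2026). Compact set-valued deep ensembling in multi-class classification. arXiv:2610.05332.

Young, H. P. (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28.

Zaffalon, M., Corani, G., and Mauá, D. (2012). Evaluating credal classifiers by utility-discounted predictive accuracy. *International Journal of Approximate Reasoning*, 53.
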